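# A High-Order Uncertainty Relation With Public Discussion, and the Key Capacity Against Sublinear Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an asymptotically tight min-entropy uncertainty relation that stays valid when information about the measurement outcomes is announced.

We apply it to entanglement-based quantum key distribution with trusted finite-dimensional measurements. The eavesdropper may attack all $N$ signals jointly, but she holds only $o(N)$ qubits when the public discussion starts. We show that the secret-key capacity against her equals the capacity against individual attacks that use no quantum memory. This holds for one-way and for two-way post-processing, with exponentially small error. A memory of $\nu N$ qubits lowers the capacity by at most $\nu$.

For announced bases, depolarizing statistics and sublinear memory we obtain exact noise thresholds. With $k$ mutually unbiased bases in dimension $d$, two-way key distribution is possible precisely below the error rate $(1-1/k)(1-1/d)$. This is $1/4$ for BB84 and $1/3$ for the six-state protocol. For these two protocols we also compute the one-way capacity, whose thresholds are $1/6$ and $(3-\sqrt2)/7\approx22.65\%$.

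## 1 Introduction

Many security proofs in quantum cryptography start from a state that the adversary has prepared and the honest players have measured. An uncertainty relation bounds the min-entropy of the outcomes, and privacy amplification turns this entropy into a key. Damgård, Fehr, Renner, Salvail and Schaffner [DFRSS07] gave a tight relation of this kind. If one system measured in a random basis always yields Shannon entropy $h$, then $n$ systems yield smooth min-entropy about $nh$. An adversary who stores $q$ qubits reduces this by at most $q$.

At high noise levels, however, the players do not hash their raw outcomes. They combine rounds into blocks, exchange parities, and discard blocks that look unreliable. What matters then is the entropy that survives the discussion. Two difficulties arise. The adversary can correlate the rounds inside a block, and the messages about one block can reveal the secret of another.

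We overcome both. Let a *block measurement* act on $m$ systems and produce a secret value $U$ and a public value $T$. Let $h$ be the least entropy $H(U|TZ_1\cdots Z_m)$ that an adversary can cause by preparing the systems independently, in states labelled $Z_1,\dots,Z_m$, while reproducing the expected single-round statistics.

***Uncertainty Relation (informal):*** *Take any state of $mn$ finite-dimensional systems. Test a small sample, group the rest into blocks in a suitable random way, and measure each block. Except with exponentially small probability, the test fails or*
$$H_\infty(U_1\cdots U_n\mid\text{all public data})\gtrsim nh .$$

The independent preparations that define $h$ show that the bound is tight. We give three applications to quantum key distribution (QKD) against the memory-bounded eavesdropper introduced in [DFRSS07].

*Application I: The Key Capacity.* Individual attacks treat each signal separately. They are usually regarded as an assumption made for convenience, and in [DFRSS07] they are contrasted with the more physical bound on memory. It turns out that the memory bound justifies them.

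***Reduction to Individual Attacks:*** *For entanglement-based QKD with trusted finite-dimensional measurements, the key capacity against arbitrary attacks with sublinear quantum memory equals the key capacity against individual attacks without quantum memory.*

The honest players may use one-way or two-way classical post-processing, or even local quantum operations and public discussion. In particular, key rates that are achievable against all individual attacks remain achievable against joint attacks with sublinear memory.

*Application II: Two-Way Noise Thresholds.* If Eve intercepts and resends every signal, no key can be produced. We show that every smaller error rate is tolerable.

***Two-Way Threshold:*** *With $k\ge2$ announced mutually unbiased bases in dimension $d$ and depolarizing statistics, the two-way capacity against sublinear memory is positive if and only if the error rate is below $(1-1/k)(1-1/d)$.*

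*Application III: One-Way Key Rates.* Under the same assumptions, we express the one-way capacities of BB84 and the six-state protocol as a maximum over one real parameter (Theorem 6.1). The table lists the tolerable error rates for announced bases and classical post-processing.

| | BB84, one-way | six-state, one-way | BB84, two-way | six-state, two-way |
|---|---|---|---|---|
| unbounded memory | at most 14.7% [F+97] | at most 16.3% [RGK05] | exactly 20% [Ch02, S+26] | 27.6% achieved [Ch02] |
| sublinear memory [DFRSS07] | 11% achieved | 17% achieved | – | – |
| **sublinear memory, exact** | $1/6$ | $(3-\sqrt2)/7$ | $1/4$ | $1/3$ |

It was also asked in [DFRSS07] whether higher dimensions allow more noise. We show that, with complete sets of mutually unbiased bases, even the one-way threshold tends to $100\%$ as $d$ grows. Against unbounded memory it stays below $50\%$.

*History and Related Work.* Individual attacks without memory were studied by Lütkenhaus [Lü96] and optimized for the standard one-way protocols by Bocquet, Alléaume and Leverrier [BAL12]. Gisin and Wolf [GW99] found that Maurer's advantage distillation [Ma93] reaches the entanglement threshold against individual attacks. This was extended to higher dimensions in [AGS03, B+03]. So the values $1/4$ and $1/3$ are familiar. Our contribution is to prove them against all attacks with sublinear memory. For BB84 some restriction on Eve is necessary, by the recent result of Shi et al. [S+26].

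Joint attacks by an eavesdropper who must measure early have been analyzed for device-independent protocols [PMLA13] and in work on locking [LL14, Wi17]. Those analyses concern keys taken from the raw data or from codewords, and they do not cover general interactive discussion. The gap between measuring and non-measuring eavesdroppers is discussed in [C+07]. The de Finetti method [Re05] reduces general attacks to collective ones, where Eve keeps a quantum system for every round. Entropy accumulation [DFR20] requires that later announcements reveal nothing new about earlier secrets, which can fail here.

Our proof borrows two ideas. We condition on the bad event, as in parallel repetition [Raz98] and in change-of-measure converses [TW20]. We also use that conditioning on random coordinates makes the others almost independent [Mo08, RT12], a device carried over to quantum states in [BH13].

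## 2 Preliminaries

### 2.1 Notation and Terminology

Hilbert spaces are finite-dimensional, alphabets are finite, and $\log$ has base 2. We write $H_{\rm bin}$ for the binary entropy and $\|\cdot\|$ for the $\ell_1$ norm or the trace norm. Pinsker's inequality gives $\|Q-P\|\le\sqrt{2D(Q\|P)}$. The entropy $H(U|T)$ is a concave and continuous function of the joint distribution.

For a measurement (POVM) $M$, we let $M(\sigma)$ be the outcome distribution on the state $\sigma$. The measurement is *informationally complete* if this linear map is injective.

The *type* of a string is its empirical distribution. Suppose $r$ samples over an alphabet $\mathcal W$ are drawn independently, or without replacement from a population. Then their type is within expected distance $\sqrt{|\mathcal W|/r}$ of its mean, by Cauchy–Schwarz and the variance bound for each letter.

### 2.2 Smooth Min-Entropy and Key Agreement

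We write $H^\varepsilon_\infty(U|T)\ge a$ if there is an event $\mathcal E$ of probability at least $1-\varepsilon$ with $\Pr[U=u,\mathcal E\mid T=t]\le2^{-a}$ for all $u,t$. We use privacy amplification [RK05] in the form given in [DFRSS07].

**Theorem 2.1.** *Let $U,T$ be classical and let $E$ be a register of $q$ qubits. Let $F$ be an independently chosen two-universal hash function with $\ell$ output bits. Then, given $F,T,E$, the string $F(U)$ is within trace distance $\frac12 2^{-(H_\infty^\varepsilon(U|T)-q-\ell)/2}+2\varepsilon$ of uniform.*

We also use the Slepian–Wolf theorem [SW73]. For $n$ independent copies of a pair $(U,V)$ and fixed $\delta>0$, a message of $n(H(U|V)+\delta)$ bits lets the holder of the $V$'s recover the $U$'s with exponentially small error.

**Theorem 2.2** ([AC93]). *Let Alice, Bob and Eve receive independent copies of $X$, $Y$ and $Z$. The key capacity with messages from Alice only is $\max\,[I(U;Y|T)-I(U;Z|T)]$, where $(U,T)$ is generated from $X$.*

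## 3 The Uncertainty Relation

The first ingredient is classical. We write $W_{-i}$ for all variables except $W_i$.

**Theorem 3.1.** *Let $W_1,\dots,W_n$ be random variables over $\mathcal W$. Let $U_i=u(W_i)$ and $T_i=t(W_i)$ for fixed functions $u,t$, and let $f:\mathcal W\to\mathbb R$. Suppose that for every $i$ and every possible value $w$ of $W_{-i}$,*
$$H(U_i\mid T_i,W_{-i}=w)\ \ge\ \mathbb E[f(W_i)\mid W_{-i}=w].\tag{1}$$
*Put $U=(U_1,\dots,U_n)$ and $T=(T_1,\dots,T_n)$. For every $\delta>0$ there is $c>0$, depending only on $\delta$, $|\mathcal W|$ and $\max|f|$, such that*
$$\Pr\Big[-\log P_{U|T}(U|T)\le\sum_if(W_i)-\delta n\Big]\le2^{-cn}.$$

The classical theorem of [DFRSS07] has no announcements and conditions only on the past. That would not suffice here. If the $U_i$ are independent uniform bits and $T_{i+1}=U_i$, then each $U_i$ is uniform given $T_i$ and the past, yet $T$ reveals almost everything.

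*Proof.* For a distribution $R$ on $\mathcal W$, let $\varphi(R)=H(u(W)|t(W))-\mathbb Ef(W)$ with $W\sim R$. This function is concave. It has a concave nondecreasing modulus of continuity $\omega$, with $\omega(x)\to0$ as $x\to0$, that depends only on $|\mathcal W|$ and $\max|f|$.

Let $P$ be the law of $(W_1,\dots,W_n)$. For $i\notin S$, the law $P_{W_i|W_S=w}$ is a mixture of the laws appearing in (1). Hence
$$\varphi(P_{W_i|W_S=w})\ge0.\tag{2}$$

Let $\Omega$ be the event in the theorem, and assume $P(\Omega)=2^{-D}>0$. Put $Q=P(\cdot|\Omega)$, so that $D(Q\|P)=D$. Entropy is at most cross entropy, so
$$H_Q(U|T)\le\mathbb E_Q[-\log P_{U|T}(U|T)]\le\sum_i\mathbb E_Qf(W_i)-\delta n.\tag{3}$$

We now bound $H_Q(U|T)$ from below. For $0\le s<n$, let $d_s$ be the average of $D(Q_{W_i|W_S=w}\|P_{W_i|W_S=w})$ over a uniform $s$-element set $S$, a uniform $i\notin S$, and $w\sim Q_{W_S}$. The chain rule, averaged over all orders, gives $\sum_sd_s=D$.

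Fix $\gamma\in(0,1]$ with $\gamma(\log|\mathcal W|+\max|f|)\le\delta/2$. One of the last $\lceil\gamma n\rceil$ values of $s$ satisfies $d_s\le D/(\gamma n)$. For this $s$, a set $J$ of size $s+1$ omits fewer than $\gamma n$ indices. Therefore
$$H_Q(U|T)\ \ge\ H_Q(U_J|T_J)-\gamma n\log|\mathcal W|\ \ge\ \sum_{i\in J}H_Q(U_i\mid T_i,W_{J\setminus i})-\gamma n\log|\mathcal W|.$$
With $S=J\setminus i$, inequality (2) gives
$$H_Q(U_i\mid T_i,W_S)-\mathbb E_Qf(W_i)=\mathbb E_w\,\varphi(Q_{W_i|W_S=w})\ \ge\ -\mathbb E_w\,\omega\big(\|Q_{W_i|W_S=w}-P_{W_i|W_S=w}\|\big).$$
Average over $J$ and apply the inequalities of Jensen and Pinsker. The omitted indices change $\sum_i\mathbb E_Qf(W_i)$ by at most $\gamma n\max|f|$. We get
$$H_Q(U|T)\ \ge\ \sum_i\mathbb E_Qf(W_i)-n\,\omega\big(\sqrt{2D/(\gamma n)}\big)-\delta n/2 .$$
Comparison with (3) shows $\omega(\sqrt{2D/(\gamma n)})\ge\delta/2$, and so $D\ge cn$. ∎

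We turn to quantum systems. Fix a space $\mathcal H$, a state $\rho_0$ on it, and a measurement $M$ with outcome set $\mathcal W$. Put $P=M(\rho_0)$.

**Definition 3.2.** A finite ensemble $\mu=\{p_z,\sigma_z\}$ of states on $\mathcal H$ is *matching* if its average state $\bar\sigma_\mu$ satisfies $M(\bar\sigma_\mu)=P$. Let $\Lambda$ be a measurement on $\mathcal H^{\otimes m}$ with outcome $(U,T)$. Define
$$H(\Lambda,\mu)=H(U\mid T,Z_1,\dots,Z_m),$$
where the $Z_i$ are independent with law $(p_z)$ and $\Lambda$ is applied to $\sigma_{Z_1}\otimes\dots\otimes\sigma_{Z_m}$. The *individual uncertainty bound* $h=h(\Lambda)$ is the infimum of $H(\Lambda,\mu)$ over matching ensembles.

The second ingredient shows that entanglement between the systems does not help once the blocks are formed at random.

**Lemma 3.3 (Regrouping).** *For every $\delta>0$ there is $L\ge1$ such that the following holds for all large $G$ and every state $\rho$ on $\mathcal H^{\otimes mG}$. Arrange the systems into $G$ blocks by a uniform permutation $\pi$, and apply $\Lambda$ to each block. Then*
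$$\tfrac1G\,H(U_1\cdots U_G\mid T_1\cdots T_G,\pi)\ \ge\ h-\delta-L\,\mathbb E\|\tau-P\|,$$
*where $\tau$ is the type of the outcomes obtained by applying $M^{\otimes mG}$ to $\rho$ instead.*

The proof is in Appendix A.1. Its idea is to give up a few blocks and to measure some of their systems in a thought experiment. Conditioned on the results, a random block is nearly in a product state.

Fix $\delta\in(0,1)$ and take $L$ from the lemma. Take $G$ so large that the lemma applies and $L\sqrt{|\mathcal W|/(mG)}\le\delta$. We measure $nmG$ systems as in Fig. 1.

> **Fig. 1. The framed measurement.** Divide the systems into $n$ frames of $mG$ systems. For each frame $j$, toss a public coin.
>
> 1. With probability $\delta$, apply $M$ to every system of the frame. Let $\Delta_j$ be the distance between $P$ and the type of the outcomes. The value $\mathbf U_j$ is empty, and $\mathbf T_j$ consists of the coin and all outcomes.
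> 2. Otherwise choose a uniform permutation of the frame and apply $\Lambda$ to each of its $G$ blocks. Put $\Delta_j=0$. The value $\mathbf U_j$ lists the secret outcomes, and $\mathbf T_j$ consists of the coin, the permutation and the public outcomes.
>
> The test *passes* if $\sum_j\Delta_j\le2\delta^2n/L$.

**Theorem 3.4 (Uncertainty Relation).** *There is $c>0$ such that, for every $n$ and every state on $\mathcal H^{\otimes nmG}$,*
$$\Pr\Big[\text{the test passes and }P_{\mathbf U|\mathbf T}(\mathbf U|\mathbf T)\ge2^{-nG(h-\delta(h+4))}\Big]\le2^{-cn}.$$
*On $\rho_0^{\otimes nmG}$ the test fails with probability at most $2^{-cn}$.*

*Proof.* Let $W_j=(\mathbf U_j,\mathbf T_j)$ and
$$f(W_j)=G\big[(1-\delta)(h-\delta)-L\Delta_j/\delta\big].$$
Different frames are measured on different tensor factors, with independent coins. So, given $W_{-j}=w$, the variable $W_j$ is distributed as the record of one frame measured in some state $\rho$. In this state $\mathbb E\Delta_j=\delta\,\mathbb E\|\tau-P\|$. By Lemma 3.3,
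$$H(\mathbf U_j|\mathbf T_j)\ge(1-\delta)G\big(h-\delta-L\,\mathbb E\|\tau-P\|\big)\ge\mathbb Ef(W_j).$$
Thus (1) holds, and we apply Theorem 3.1 with $\delta G$ in place of $\delta$. When the test passes,
$$\sum_jf(W_j)-\delta Gn\ \ge\ nG\big[(1-\delta)(h-\delta)-3\delta\big]\ \ge\ nG\big(h-\delta(h+4)\big).$$
This proves the first claim.

On $\rho_0^{\otimes nmG}$ the $\Delta_j$ are independent, lie in $[0,2]$, and have mean at most $\delta^2/L$. Hoeffding's inequality gives the second claim. ∎

The constant $h$ cannot be increased. Draw the systems independently from a matching ensemble $\mu$ and fix their labels. By the law of large numbers, a typical resulting state passes the test and has $-\log P_{\mathbf U|\mathbf T}\approx(1-\delta)nG\,H(\Lambda,\mu)$.

## 4 Application: The Key Capacity

### 4.1 The Definition

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$. In an honest run, Alice and Bob receive $\rho_0^{\otimes N}$. Their trusted measurement $M$ has outcome $(\Theta,X,Y)$. Alice obtains $X$, Bob obtains $Y$, and $\Theta$ becomes public. Typically $\Theta$ is the basis, but it may be trivial.

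A protocol uses local randomness and an authenticated public channel to compute $\ell$-bit keys $K_A,K_B$. Afterwards Bob announces whether he accepts. We consider three classes.

- *Two-way:* the players apply $M$ to every round and then discuss freely.
- *One-way:* the same, except that Bob's final announcement is his only message.
- *Quantum:* the players may apply arbitrary local quantum operations during the discussion. Here $M$ denotes any product of informationally complete measurements, which they are not obliged to use.

Eve prepares an arbitrary joint state. Her memory is bounded at a single moment, after the systems are delivered and before anything is announced. Thus an *attack with memory $q$* is a state
$$\sum_zp_z\,|z\rangle\langle z|\otimes\rho^z_{A^NB^NE},\qquad\dim E\le2^q,$$
where Eve holds $z$ and $E$. Her classical memory and her computations are unrestricted.

In an *individual attack*, she draws every round independently from one finite ensemble and keeps only the labels. Equivalently, she holds a purification of each round and measures it at once.

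**Definition 4.1.** A protocol is *$\varepsilon$-secure* against a class of attacks if the honest run is rejected with probability at most $\varepsilon$, and every attack in the class satisfies two conditions:

1. $\Pr[\text{accept and }K_A\ne K_B]\le\varepsilon$.
2. Conditioned on acceptance, $K_A$ is within trace distance $\varepsilon/\Pr[\text{accept}]$ of being uniform and independent of Eve's view.

The *capacity* is the supremum of the rates $\liminf\ell/N$ attainable with $\varepsilon\to0$. We write $C_q$ for the capacity against memory $q=q(N)$, and $C_{\rm ind}$ for the capacity against individual attacks.

A *block protocol* $\Pi$ is a finite procedure of the chosen class on $m$ rounds, without the final announcement. It gives Alice a value $U$ and Bob a value $V$. Its public record $T$ includes the values $\Theta$. It defines a measurement $\Lambda_\Pi$ with outcome $(U,T)$. Let $e(\Pi)=H(U|VT)$ in the honest run, and put
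$$r(\Pi)=\frac{h(\Lambda_\Pi)-e(\Pi)}m .$$
Under a matching individual attack, $(U,V,T)$ has its honest distribution. For the quantum class this holds because matching means $\bar\sigma_\mu=\rho_0$.

**Theorem 4.2.** *Let $\nu=\limsup q(N)/N$. For each of the three classes,*
$$C_{\rm ind}-\nu\ \le\ C_q\ \le\ C_{\rm ind}=\sup_\Pi r(\Pi).$$
*Every positive rate below $C_{\rm ind}-\nu$ is attained with $\varepsilon=2^{-\Omega(N)}$. In particular, $C_q=C_{\rm ind}$ whenever $q=o(N)$.*

### 4.2 The Protocol

Fix a block protocol $\Pi$, and write $h=h(\Lambda_\Pi)$ and $e=e(\Pi)$. Choose $\delta,L,G$ as in Section 3, and let $n=\lfloor N/(mG)\rfloor$. The protocol in Fig. 2 belongs to the same class as $\Pi$. We suppress the rounding of lengths.

> **Fig. 2. Key distribution from a block protocol $\Pi$.**
>
> 1. *Framing:* Alice announces the coins and permutations of Fig. 1. In the test frames she also announces her outcomes, and Bob evaluates the test. In the other frames they run $\Pi$ on every block.
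> 2. *Error correction:* Alice sends a Slepian–Wolf message of $nG(e+\delta)$ bits about $\mathbf U$. She also sends a two-universal hash function and its value on $\mathbf U$, of length $\delta nG$.
> 3. *Privacy amplification:* Alice announces a two-universal hash function with $\ell=nG(h-e-\delta(h+7))-q$ output bits. She applies it to $\mathbf U$, and Bob applies it to his estimate.
> 4. Bob accepts if the test passes and his estimate has the hash value sent in step 2.

*Proof of Theorem 4.2.* We first show $C_q\ge r(\Pi)-\nu$, assuming the right side is positive.

In the honest run the frames are independent and identically distributed, and the entropy of $\mathbf U_j$ given Bob's view is at most $Ge$. Theorem 3.4 and the Slepian–Wolf theorem show that rejection is exponentially unlikely. Under any attack, a wrong estimate is accepted with probability at most $2^{-\delta nG}$.

For secrecy, add the public data of the fewer than $mG$ unused rounds to Eve's classical value $Z$. Also give her all of $\mathbf T$, including Bob's test outcomes. Given $Z=z$, the frames are in some quantum state, so Theorem 3.4 applies.

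Let $\mathbf U'=\mathbf U$ if the test passes. Otherwise let $\mathbf U'$ be a fresh uniform string of at least $nGh$ bits. The test is a function of $\mathbf T$, and hence
$$H_\infty^{2^{-cn}}(\mathbf U'\mid\mathbf T,Z)\ge nG\big(h-\delta(h+4)\big).$$
Conditioning also on the independent hash function of step 2 changes nothing. The rest of Eve's view consists of $E$, the two strings of step 2, and Bob's final bit. These fit into $q+nG(e+2\delta)+1$ qubits.

By Theorem 2.1, the step-3 hash of $\mathbf U'$ is $2^{-\Omega(n)}$-close to uniform given Eve's view. Acceptance is visible in this view and implies $\mathbf U'=\mathbf U$. Restricting to acceptance therefore gives condition 2 of Definition 4.1. As $\delta\to0$, the rate tends to $r(\Pi)-\nu$.

Individual attacks have no quantum memory, so $C_q\le C_{\rm ind}$. Taking $q=0$ above gives $\sup_\Pi r(\Pi)\le C_{\rm ind}$.

For the reverse inequality, take an $N$-round protocol that is $\varepsilon$-secure against individual attacks. View it as a block protocol $\Pi$ with $m=N$, $U=K_A$ and $V=K_B$. Fano's inequality gives $e(\Pi)\le2\varepsilon\ell+1$. Every matching attack is rejected with probability at most $\varepsilon$. So $K_A$ is $2\varepsilon$-close to uniform given $T,Z_1,\dots,Z_N$. Continuity of conditional entropy gives $h(\Lambda_\Pi)\ge(1-O(\varepsilon))\ell-O(1)$, with absolute constants. Hence $r(\Pi)\ge(1-O(\varepsilon))\ell/N-O(1/N)$. ∎

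For one-way protocols the capacity has a single-round expression.

**Corollary 4.3.** *The one-way capacity against sublinear memory is*
$$\inf_{\mu\text{ matching}}\ \max_{U,T}\ \big[I(U;Y|T\Theta)-I(U;Z|T\Theta)\big],$$
*where $(U,T)$ is generated from $(\Theta,X)$.*

*Proof.* Each matching $\mu$ gives an upper bound, by Theorem 2.2 applied to the source $((X,\Theta),(Y,\Theta),(Z,\Theta))$.

For the lower bound, the bracket equals $H(\Lambda_\Pi,\mu)-e(\Pi)$ for a one-way block protocol with $m=1$. Allow $\mu$ to be any matching Borel probability measure on states. These measures form a compact convex set, on which the bracket is affine and continuous. Mixing protocols by a public coin mixes the bracket linearly. So the minimax theorem lets us exchange $\sup_\Pi$ and $\min_\mu$.

To return to finite ensembles, divide the state space into small cells and replace each state by the mean of its cell $Z'$. The ensemble remains matching. The bracket grows by $I(U;Z|T\Theta Z')\le I(\Theta XY;Z|Z')$. This tends to zero with the cell diameter, uniformly in $(U,T)$. Theorem 4.2 finishes the proof. ∎

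## 5 Application: Two-Way Noise Thresholds

Let $\mathcal B$ be a set of $k\ge2$ mutually unbiased bases of $\mathbb C^d$. In each round $\Theta$ is uniform in $\mathcal B$. Alice measures in $\Theta$, and Bob measures in its complex conjugate. We write $|xy\rangle_\theta$ for the corresponding product vectors. The state $|\Phi\rangle=d^{-1/2}\sum_x|xx\rangle_\theta$ does not depend on $\theta$.

The honest state is $\Phi$ mixed with white noise, with error rate $p\in[0,1-1/d]$. So in every basis, each pair $(x,x)$ has probability $(1-p)/d$, and each other pair has probability $p/(d(d-1))$. BB84 is the case $(k,d)=(2,2)$, and the six-state protocol is $(3,2)$. Rates are per sifted round.

The results of Sections 5 and 6 also hold when Alice prepares and sends the basis states. Attacks on that version are special cases of ours. Conversely, the attacks we exhibit leave Alice's system maximally mixed, so they can be mounted on the channel.

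**Lemma 5.1.** *Every matching ensemble satisfies $\langle\Phi|\bar\sigma_\mu|\Phi\rangle\ge F_p:=1-\frac{kp}{k-1}$.*

*Proof.* Let $R_\theta=\sum_x|xx\rangle\langle xx|_\theta$. Unbiasedness gives $R_\theta R_{\theta'}=\Phi$ for $\theta\neq\theta'$. So the projectors $R_\theta-\Phi$ are orthogonal to each other and to $\Phi$. Hence $\sum_\theta R_\theta\le\mathbb 1+(k-1)\Phi$. The left side has expectation $k(1-p)$. ∎

**Theorem 5.2.** *For this scheme, the two-way capacity against sublinear memory is positive if and only if*
$$p<p^*:=\Big(1-\frac1k\Big)\Big(1-\frac1d\Big).$$
*For each $p<p^*$ it remains positive against $\nu N$ qubits, for some $\nu>0$.*

*Proof.* **The case $p\ge p^*$.** With probability $s$, Eve sends $|aa\rangle_\vartheta$ for uniform $a$ and $\vartheta$. Otherwise she sends the maximally mixed state. This ensemble matches the error rate $(1-s/k)(1-1/d)$, which covers all $p\ge p^*$.

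Given Eve's labels and the bases, the players' data are independent. Public discussion preserves conditional independence. So every block protocol has $H(U|TZ^m)=H(U|TZ^mV)\le e(\Pi)$, and the capacity is zero.

**The case $p<p^*$.** We use a version of advantage distillation [Ma93] on $m$ rounds. Alice picks a secret uniform bit $U$. For each round $i$ she announces a pair $(a_i^0,a_i^1)$, where $a_i^U=X_i$ and the other entry is a uniformly random different symbol. Bob keeps the block if there is a bit $V$ with $Y_i=a_i^V$ for all $i$. He announces this decision. For a discarded block, $U$ and $V$ are reset to a constant.

Put $\beta=p/(d-1)$. A block is kept with $V\ne U$ with probability $\beta^m$. Hence
$$e(\Pi)\le H_{\rm bin}(\beta^m)=O(m\beta^m).\tag{4}$$

Fix a matching ensemble. Eve's data about a round is $\xi=(\theta,z,a^0,a^1)$ with $a^0\neq a^1$. For $b\in\{0,1\}$ define
$$q_b(\xi)=\frac{p_z}{k(d-1)}\,{}_\theta\langle a^ba^b|\sigma_z|a^ba^b\rangle_\theta .$$
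The probability of seeing $\xi_1,\dots,\xi_m$ and keeping the block with $U=V=b$ is $\frac12\prod_iq_b(\xi_i)$. Tell Eve whether the block was kept with $U=V$, and count only this case. Since $H_{\rm bin}(x)\ge2\min(x,1-x)$,
$$H(\Lambda_\Pi,\mu)\ \ge\sum_{\xi_1,\dots,\xi_m}\min\Big(\prod_iq_0(\xi_i),\prod_iq_1(\xi_i)\Big).\tag{5}$$

Let $B=\sum_\xi\sqrt{q_0(\xi)q_1(\xi)}$. An off-diagonal entry of a positive matrix is at most the geometric mean of the two diagonal entries. With Lemma 5.1 this gives
$$B\ \ge\ \frac1{k(d-1)}\sum_\theta\sum_{a\ne a'}{}_\theta\langle aa|\bar\sigma_\mu|a'a'\rangle_\theta\ \ge\ \frac{dF_p-(1-p)}{d-1}=:B_p .$$
The condition $p<p^*$ says that $dF_p>1$. Thus $B_p>\beta$.

Draw $\xi$ from the distribution $\sqrt{q_0q_1}/B$, and put $S=\frac12\ln(q_0(\xi)/q_1(\xi))$. Exchanging $a^0$ and $a^1$ shows that $\mathbb ES=0$. Moreover,
$$\mathbb ES^2\le\mathbb E[2\cosh S]\le\frac1B\sum_\xi\big(q_0(\xi)+q_1(\xi)\big)\le\frac2B .$$
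The sum in (5) equals $B^m\,\mathbb E\exp(-|S_1+\dots+S_m|)$ for independent copies $S_i$. By Jensen's inequality it is at least $B^m\exp(-\sqrt{2m/B})$. This bound increases with $B$, so
$$h(\Lambda_\Pi)\ge B_p^m\exp\big(-\sqrt{2m/B_p}\big).$$
For large $m$ this exceeds (4). Hence $r(\Pi)>0$, and Theorem 4.2 applies for every $\nu<r(\Pi)$. ∎

## 6 Application: One-Way Key Rates

We keep the scheme of Section 5 and first take $d=2$. Define
$$\Gamma(t)=1-H_{\rm bin}\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$
For $k\in\{2,3\}$ and $p\le p^*$, put
$$v=1-2p,\qquad\kappa=1-\frac{2kp}{k-1},\qquad u=\sqrt{1-\kappa^2},\qquad\psi(\lambda)=\Gamma(\lambda v)-\frac1k\,\Gamma(\lambda u).$$

**Theorem 6.1.** *For BB84 ($k=2$) and the six-state protocol ($k=3$), with announced bases and error rate $p\le p^*$, the one-way capacity against sublinear memory is*
$$\max_{0\le\lambda\le1}\psi(\lambda).$$
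*It is positive exactly for $p<1/6$ when $k=2$, and exactly for $p<(3-\sqrt2)/7$ when $k=3$.*

For example, BB84 yields more than $0.2$ key bits per sifted bit at $p=11\%$, where the rate proved in [DFRSS07] is essentially zero. We need two facts from calculus, proved in Appendix A.2.

**Lemma 6.2.**

*(a) For $\lambda\in[0,1]$, the function $s\mapsto\Gamma(\lambda\sqrt{1-s^2})$ is concave and nonincreasing on $[0,1]$.*

*(b) There is a concave function $\hat\psi$ on $[-1,1]$ with $\psi\le\hat\psi\le\psi+\max\psi$. Moreover, $\max\psi>0$ if and only if $kv^2>u^2$.*

*Proof of Theorem 6.1.* **Lower bound.** As in [RGK05], Alice adds noise. She obtains $U$ by flipping $X$ with probability $(1-\lambda)/2$. This is a block protocol with $m=1$, $T=\Theta$, $V=Y$ and $e=1-\Gamma(\lambda v)$.

Fix a matching ensemble. Let $r_z$ be the Bloch vector of Alice's part of $\sigma_z$, and let $r_{z,\theta}$ be its components along the $k$ orthogonal measurement axes. The power series shows that $t\mapsto\Gamma(\sqrt t)$ is increasing and superadditive. Hence
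$$H(U|\Theta Z)=1-\frac1k\,\mathbb E_z\sum_\theta\Gamma(\lambda r_{z,\theta})\ \ge\ 1-\frac1k\,\mathbb E_z\,\Gamma(\lambda|r_z|).$$

Put $s_z=\sqrt{1-|r_z|^2}$. Expand $|\Phi\rangle$ in the eigenbasis of Alice's part of $\sigma_z$, and apply the triangle inequality to $\sigma_z^{1/2}|\Phi\rangle$. This gives
$$\langle\Phi|\sigma_z|\Phi\rangle\le\frac12\Big(\sqrt{\tfrac{1+|r_z|}2}+\sqrt{\tfrac{1-|r_z|}2}\Big)^2=\frac{1+s_z}2 .$$
By Lemma 5.1, $\mathbb E_zs_z\ge2F_p-1=\kappa$. Lemma 6.2(a) now gives $\mathbb E_z\Gamma(\lambda|r_z|)\le\Gamma(\lambda u)$. So $r(\Pi)\ge\psi(\lambda)$, and Theorem 4.2 applies.

**Upper bound.** Eve picks a uniform label $Z=(\vartheta,b)\in\mathcal B\times\{0,1\}$ and sends
$$\sqrt{\tfrac{1+u}2}\;|b,b\rangle_\vartheta+\sqrt{\tfrac{1-u}2}\;|1-b,1-b\rangle_\vartheta .$$
The correlation $\mathbb E(-1)^{X+Y}$ is $1$ in basis $\vartheta$ and $\kappa$ in the other bases. Averaged over $Z$, the bits are uniform and have correlation $\frac1k+(1-\frac1k)\kappa=v$ in every basis. So the ensemble is matching.

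The value $\vartheta$ is independent of $(\Theta,X)$. If $\vartheta=\Theta$, then $b$ is obtained from $X$ by a binary symmetric channel with correlation $u$. Otherwise $b$ is independent of $X$.

Take any $(U,T)$ as in Corollary 4.3, and put $\lambda_1=\mathbb E[(-1)^X|UT\Theta]$ and $\lambda_0=\mathbb E[(-1)^X|T\Theta]$. By the description of the two channels,
$$I(U;Y|T\Theta)-I(U;Z|T\Theta)=\mathbb E\psi(\lambda_1)-\mathbb E\psi(\lambda_0).$$
Since $\lambda_0=\mathbb E[\lambda_1|T\Theta]$, Lemma 6.2(b) and Jensen's inequality give
$$\mathbb E\psi(\lambda_1)\le\mathbb E\hat\psi(\lambda_1)\le\mathbb E\hat\psi(\lambda_0)\le\mathbb E\psi(\lambda_0)+\max\psi .$$
Thus the capacity is at most $\max\psi$.

Finally, $kv^2>u^2$ reads $12p^2-8p+1>0$ for $k=2$, and $7p^2-6p+1>0$ for $k=3$. On $[0,p^*]$ these give the stated thresholds. ∎

*Higher Dimensions.* For general $d$ we have a lower bound on the one-way threshold.

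**Proposition 6.3.** *For the scheme of Section 5, the one-way capacity against sublinear memory is positive whenever $p<(1-1/\sqrt k)(1-1/d)$.*

*Proof.* Put $v=1-pd/(d-1)$, so that the hypothesis reads $v^2>1/k$. Alice sets $U=X$ with probability $\lambda$, and otherwise chooses $U$ uniformly.

For a distribution $R$ on $d$ symbols, let $\chi(R)=d\sum_x(R(x)-1/d)^2$. If $X\sim R$, then uniformly in $R$,
$$H(U)=\log d-\frac{\lambda^2}{2\ln2}\,\chi(R)+O(\lambda^3).$$
Bob's conditional distribution of $X$ has $\chi=v^2(d-1)$.

Traceless operators that are diagonal in different bases of $\mathcal B$ are orthogonal. So for any state $\sigma$ of Alice's system, with outcome distributions $R_\theta$, Bessel's inequality gives $\sum_\theta\chi(R_\theta)\le d\operatorname{tr}\sigma^2-1\le d-1$. Hence
$$r(\Pi)\ge\frac{\lambda^2(d-1)}{2\ln2}\Big(v^2-\frac1k\Big)-O(\lambda^3),$$
which is positive for small $\lambda$. ∎

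For prime powers $d$ one can take $k=d+1$, and the tolerated error rate then tends to $1$. In contrast, an eavesdropper with unbounded memory can keep half of the signals and replace them by noise. This causes an error rate below $1/2$. It also lets her reproduce Bob's correlation with Alice, so no one-way key is possible.

## 7 Open Problems

Our results are exact only for sublinear memory. For $q=\nu N$ we bound the loss by $\nu$, which is probably wasteful when the key rate is small. What is the exact trade-off between memory and noise? We have also made no effort to optimize $G$ and $c$, so the bounds are not meant for practical block lengths.

Theorem 4.2 reduces one further question to individual attacks without answering it. Does every entangled state yield a secret key against an eavesdropper who has no quantum memory?

## A Proofs

### A.1 Proof of Lemma 3.3 (Regrouping)

**Choice of $L$.** We claim that there is $L\ge1$ such that every finite ensemble satisfies
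$$H(\Lambda,\mu)\ \ge\ h-\delta/2-L\,\|M(\bar\sigma_\mu)-P\|.\tag{6}$$
The quantity $H(\Lambda,\mu)$ is the integral of a continuous function against $\mu^{\otimes m}$. So it extends continuously to the weakly compact set of Borel probability measures on states.

Suppose (6) fails for every $L$, with violating ensembles $\mu_L$. Then $\|M(\bar\sigma_{\mu_L})-P\|\le h/L$. A limit point $\mu$ is therefore matching, and it has $H(\Lambda,\mu)\le h-\delta/2$. Replacing $\mu$ by its conditional means on small cells gives a finite matching ensemble with value below $h$. This contradicts the definition of $h$.

From now on, $o(1)$ denotes quantities that tend to zero as $G\to\infty$, uniformly in $\rho$.

**Reduction to one block.** Put $b=\lfloor\sqrt G\rfloor$ and $s=G-2b$. Dropping the last $2b$ public values from the conditioning changes the entropy by $O(b)$. The chain rule and the symmetry among the first $s$ blocks give
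$$H(U_1\cdots U_G\mid T_1\cdots T_G,\pi)\ \ge\ H(U_1\cdots U_s\mid T_1\cdots T_s,\pi)-O(b)\ \ge\ s\,H(U_s\mid T_s,F_0,I)-O(b).\tag{7}$$
Here $F_0$ lists the positions and outcomes of the first $s-1$ blocks. The tuple $I$ lists the positions of block $s$. It is a uniform ordered $m$-tuple among the remaining $(2b+1)m$ systems.

**A thought experiment.** Fix an informationally complete measurement on $\mathcal H$ with outcome set $\mathcal O$. Imagine applying it to these remaining systems in a uniformly random order, with outcomes $O_1,O_2,\dots$. Let
$$a_t=H(O_{t+1}\mid O_1\cdots O_t,F_0,\text{the order}).$$
By symmetry, and since conditioning reduces entropy, the $a_t$ form a nonincreasing sequence in $[0,\log|\mathcal O|]$. So some $j\in\{0,\dots,b-1\}$ satisfies $a_{jm}-a_{(j+1)m}\le(\log|\mathcal O|)/b$.

Fix this $j$ and stop the experiment after $jm$ systems. Let $F$ consist of $F_0$ and the positions and outcomes of these systems. Let $I$ be the next $m$ positions, and apply $\Lambda$ there. The joint law of $(F_0,I,U_s,T_s)$ is the same as in (7), because measuring other systems does not affect it. Hence
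$$H(U_s\mid T_s,F_0,I)\ge H(U_s\mid T_s,F,I).$$

Let $\rho^F$ be the conditional state of the $r$ systems not covered by $F$. Note that $r\ge bm$. Suppose the systems in $I$ were measured with the informationally complete measurement. Given $(F,I)$, the relative entropy between their joint outcome law and the product of its marginals would have expectation
$$m\,a_{jm}-\sum_{i=0}^{m-1}a_{jm+i}\ \le\ \frac{m\log|\mathcal O|}b .$$
The $m$-fold product measurement is an injective linear map, so it has a bounded inverse on its range. Pinsker's inequality now gives
$$\mathbb E\,\Big\|\rho^F_I-\bigotimes_{i\in I}\rho^F_i\Big\|=O(b^{-1/2}).$$

Let $\mu_F$ be the uniform ensemble of the $r$ single-system states $\rho_i^F$. Given $F$, the tuple $I$ is within total variation distance $m^2/r$ of $m$ independent uniform positions. Uniform continuity of conditional entropy therefore yields
$$H(U_s\mid T_s,F,I)\ \ge\ \mathbb E\,H(\Lambda,\mu_F)-o(1).\tag{8}$$

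**The statistics of $\mu_F$.** Let $\tau'$ be the type obtained by applying $M$ to all $r$ systems not covered by $F$. Then $M(\bar\sigma_{\mu_F})=\mathbb E[\tau'|F]$.

The positions of these systems form a uniform $r$-element set, chosen without reference to any outcome. So $\tau'$ is distributed as the type of $r$ samples drawn without replacement from the outcomes of $M^{\otimes mG}$ on $\rho$. By Jensen's inequality,
$$\mathbb E\|M(\bar\sigma_{\mu_F})-P\|\ \le\ \mathbb E\|\tau'-P\|\ \le\ \mathbb E\|\tau-P\|+\sqrt{|\mathcal W|/r}.\tag{9}$$

Combining (6), (8) and (9),
$$H(U_s\mid T_s,F_0,I)\ \ge\ h-\delta/2-L\,\mathbb E\|\tau-P\|-o(1).$$
The left side is bounded by a constant, and $s/G\to1$. So (7) proves the lemma for large $G$. ∎

### A.2 Proof of Lemma 6.2

(a) For $\lambda=1$ this is the familiar convexity of entanglement as a function of concurrence [Wo98]. For general $\lambda$, let $0<s<1$ and $w=\sqrt{1-s^2}$. Since $\Gamma'(t)=\operatorname{artanh}(t)/\ln2$,
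$$\frac{d}{ds}\Gamma(\lambda w)=-\frac\lambda{\ln2}\cdot\frac{s\operatorname{artanh}(\lambda w)}w=-\frac\lambda{\ln2}\int_0^\lambda\frac{s\,dt}{1-t^2+t^2s^2}\ \le0 .$$
The second derivative is $-\lambda J(\lambda)/\ln2$, where
$$J(\lambda)=\int_0^\lambda\frac{1-t^2-t^2s^2}{(1-t^2+t^2s^2)^2}\,dt .$$
The integrand changes sign once, from positive to negative. Hence $J(\lambda)\ge\min(J(0),J(1))$. We have $J(0)=0$ and
$$J(1)=\frac d{ds}\,\frac{s\operatorname{artanh}w}w=\frac{\operatorname{artanh}w-w}{w^3}\ge0 .$$
So the function is concave, and continuity covers the endpoints.

(b) The function $\psi$ is even, with $\psi(0)=\psi'(0)=0$. For $|\lambda|<1$,
$$(\ln2)\,\psi''(\lambda)=\frac{kv^2-u^2-(k-1)u^2v^2\lambda^2}{k(1-v^2\lambda^2)(1-u^2\lambda^2)} .$$
If $kv^2\le u^2$, then $\psi$ is concave with maximum $0$, and we take $\hat\psi=\psi$.

Otherwise $\psi''$ is positive near $0$ and changes sign at most once on $(0,1)$. So there is $\lambda^*\in(0,1]$ such that $\psi$ increases on $[0,\lambda^*]$, and is concave and nonincreasing on $[\lambda^*,1]$. In particular $\max\psi=\psi(\lambda^*)>0$.

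The function $\hat\psi(\lambda)=\psi(\max(|\lambda|,\lambda^*))$ is concave and at least $\psi$. It differs from $\psi$ only on $[-\lambda^*,\lambda^*]$, where $\psi\ge0$. Hence $\hat\psi\le\psi+\max\psi$. ∎
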